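# Linear-Time Erasure Decoding Beyond the BP Waterfall for LDPC Ensembles with a Simple Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-density parity-check (LDPC) ensembles of bounded degrees over the binary erasure channel. We assume that the belief propagation (BP) threshold $\epsilon_{\rm BP}$ is set by a single nondegenerate critical point and lies below the stability bound, as it does for regular ensembles with degrees at least three. The BP waterfall has width of order $n^{-1/2}$ at length $n$. We show that linear-time decoding is not confined to this window. At a known erasure probability $\epsilon_{\rm BP}+\Delta$, with $\Delta\ge0$, a randomized decoder reproduces the maximum-likelihood output with probability $1-n^{-\omega(1)}$ in $O(n+n^2\Delta^3\,\mathrm{polylog}\,n)$ operations. Its cost is therefore linear up to $\Delta=n^{-1/3}/\mathrm{polylog}\,n$. If there are no variables of degree two, its block error probability vanishes throughout this range. BP and the tree-structure expectation propagation (TEP) decoder fail already at $\Delta=n^{-1/2}\log^2n$. The decoder contracts degree-two checks, as TEP does, and then solves a small linear system formed by the heaviest components alone. For small $\Delta\ge n^{-1/2}\log^2n$, we prove that the size of this system is optimal up to logarithmic factors among elimination decoders.

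## I. Introduction

Low-density parity-check (LDPC) codes [1] owe their success to the belief propagation (BP) decoder, whose cost is linear in the code length $n$. Over the binary erasure channel (BEC), BP is the *peeling decoder*, which repeatedly solves a check that has a single unknown [2]. Its threshold $\epsilon_{\rm BP}$ is typically below that of maximum-likelihood (ML) decoding. For the regular $(3,6)$ ensemble the two values are about $0.429$ and $0.488$ [3]. Between them the received word determines the erased bits, but peeling stops with a linear number of them unresolved.

At finite length, BP is described by a scaling law [4]. Its block error probability rises to one across a window of width of order $n^{-1/2}$ around $\epsilon_{\rm BP}$, known as the *waterfall*.

Decoders that go past the waterfall have so far paid in complexity. Guessing and inactivation decoders treat some bits as symbols and resume peeling [5]–[7]. At erasure probability $\epsilon_{\rm BP}+\Delta$, the Maxwell decoder makes of order $n\Delta$ guesses [7], [8], and carrying $g$ symbols through the graph costs of order $ng$ operations. Wiedemann's method solves the whole system in $n^2\,\mathrm{polylog}\,n$ operations [9], [10].

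Olmos, Murillo-Fuentes and Pérez-Cruz [11] sought an improvement at linear cost. Their tree-structure expectation propagation (TEP) decoder also processes checks of degree two, by merging the two variables involved. They observed a finite-length gain and proposed a scaling law in which the waterfall moves by order $1/n$, a small fraction of its width. Their work raises a basic question: can any decoder of linear cost leave the BP waterfall?

We answer this question affirmatively for ensembles with a simple critical point (Definition 1). For $\Delta\geq0$, ML decoding can be carried out with high probability in
$$O\big(n+n^2\Delta^3\,\mathrm{polylog}\,n\big)$$
operations. A linear-time decoder thus corrects $n^{2/3}/\mathrm{polylog}\,n$ more erasures than BP, whereas the entire waterfall spans order $\sqrt n$ erasures. The code is not modified or preprocessed. The asymptotic threshold of linear-time decoding is not shown to move, since the gain in $\epsilon$ still tends to zero.

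The gain comes from the graph that TEP contracts. When peeling stops just above the threshold, the degree-two checks form a nearly critical random graph. About $nL^{-3/2}$ of its components have weight at least $L$, and they hold a fraction of order $L^{-1/2}$ of the edges that lead to larger checks. Hence about $nL^{-3/2}$ checks of degree three lie entirely among these components. At every scale, they carry a closed linear system with comparable numbers of equations and unknowns. We prove that, for $L$ slightly below $1/\Delta$, this system determines enough bits for peeling to finish. No symbol has to be carried through the rest of the graph.

Section II presents the decoder and the results. Section III describes the graph left by BP. Section IV analyzes the decoder, Section V proves the converse, and Section VI concludes. Three technical proofs are deferred to the appendices.

## II. Decoding with Heavy Components

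### A. LDPC ensembles

Fix edge degree distributions $\lambda(x)=\sum_{d=2}^{\ell}\lambda_dx^{d-1}$ and $\rho(x)=\sum_{d=2}^{r}\rho_dx^{d-1}$. The Tanner graph has $n$ variables and $E$ edges, with $E\lambda_d/d+O(1)$ variables and $E\rho_d/d+O(1)$ checks of degree $d$. It is drawn from the *configuration model*: a node of degree $d$ has $d$ sockets, and the variable sockets are matched uniformly to the check sockets. Multiple edges are counted with multiplicity. Put
$$f(x)=\lambda\big(1-\rho(1-x)\big),\qquad \varphi(x)=\frac{x}{f(x)},\qquad \epsilon_{\rm BP}=\inf_{0<x\le1}\varphi(x).$$

**Definition 1.** The ensemble has a *simple critical point* if the infimum is attained at exactly one point $x^*$, with $x^*\in(0,1)$, $\varphi''(x^*)>0$ and $\epsilon_{\rm BP}\lambda_2\rho'(1)<1$.

We assume this throughout and write $y^*=1-\rho(1-x^*)$. Every regular $(\ell,r)$ ensemble with $\ell,r\ge3$ qualifies. Indeed, $\lambda_2=0$ and
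$$\frac{x\varphi'(x)}{\varphi(x)}=1-\frac{(\ell-1)(r-1)}{\sum_{i=0}^{r-2}(1-x)^{-i}}$$
increases from $2-\ell$ to $1$ with positive derivative.

The erasure probability is $\epsilon=\epsilon_{\rm BP}+\Delta$, and we set
$$\Delta_n=n^{-1/2}\log^2n.$$
The ML decoder recovers a bit when all codewords compatible with the received word agree on it. Probabilities are taken over the graph, the channel and the decoder. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the parameters considered. Positive constants $c,C$ depend only on $(\lambda,\rho)$ and may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$. Operations act on words of $O(\log n)$ bits, and the graph is given by adjacency lists.

### B. The decoder

The *residual graph* consists of the variables left by peeling, their edges and their checks. From now on, the degree of a check means its degree in this graph, which is at least two.

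Join two residual variables when they share a check of degree two, and call the resulting connected classes *components*. All bits of a component equal one unknown bit, up to known offsets. A variable socket is *free* if it leads to a check of degree at least three. The *weight* $W_i$ of component $i$ is its number of free sockets.

**Algorithm 1** (heavy-component decoder, with $\epsilon$ known).

1. If $\Delta>\log^{-4}n$, solve the whole system and stop. If $\Delta<\Delta_n$, hide received bits independently so that the erasure probability becomes $\epsilon_{\rm BP}+\Delta_n$, and set $\Delta=\Delta_n$.
2. Run the peeling decoder.
3. Compute the components, offsets and weights. Call a component *heavy* if its weight is at least $L=1/(\Delta\log^2n)$.
4. Form the *heavy system*. It has one unknown per heavy component, and one equation per check of degree at least three whose sockets all lie in heavy components. Find the unknowns that it determines.
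5. Resume peeling with these values.
6. Restore the hidden bits, and apply Gaussian elimination to the bits that remain.

### C. Main results

**Theorem 1.** *Let the ensemble have a simple critical point, and let $\epsilon=\epsilon_{\rm BP}+\Delta\in[0,1]$ be known to the decoder. There is an absolute constant $\kappa$ such that, w.o.p., Algorithm 1 outputs exactly the bits recovered by the ML decoder and uses*
$$O\big(n+n^2\max(\Delta,0)^3\log^\kappa n\big)\tag{1}$$
*operations.*

*If $\Delta\le\log^{-4}n$, then w.o.p. the heavy system has $O(n\max(\Delta,\Delta_n)^{3/2}\log^3n)$ unknowns and equations, and at most $\log^2n$ bits remain after Step 5. If also $\lambda_2=0$, no bit remains with probability $1-o(1)$.*

To state the converse, we use the following measure [17], [18].

**Definition 2.** An *elimination* is a list of parity equations in the erased bits. Each is either a check of the code, with the received bits substituted, or the sum of two earlier equations. Its *width* is the largest number of erased bits in one equation. It *recovers* a bit if some equation contains that bit alone.

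Neither the length of the list nor the way it is chosen is restricted. BP and TEP have width at most $r$. Inactivation with $g$ symbols has width at most $g+r$. Any alternation of TEP steps with the solution of subsystems in at most $N$ unknowns can be reproduced with width $\max(N,r)$.

**Theorem 2.** *Let the ensemble have a simple critical point. There are $c,\Delta_0>0$ such that, for $\Delta_n\le\Delta\le\Delta_0$, the following holds with probability $1-o(1)$. Every elimination of width at most*
$$c\,n\Delta^{3/2}/\log(1/\Delta)$$
*leaves at least $cn$ bits unrecovered.*

**Corollary 1.** *Let the ensemble have a simple critical point and $\lambda_2=0$. For every known*
$$\epsilon\le\epsilon_{\rm BP}+n^{-1/3}(\log n)^{-\kappa/3},$$
*a randomized decoder with $O(n)$ operations has block error probability $o(1)$. In the part of this range where $\epsilon\ge\epsilon_{\rm BP}+\Delta_n$, the block error probabilities of BP and TEP are $1-o(1)$.*

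*Proof.* Abort Algorithm 1 if it exceeds the budget (1), and apply Theorems 1 and 2. ∎

A fast solver is not needed to leave the waterfall. With cubic Gaussian elimination in Step 4, the cost remains linear up to $\Delta=n^{-4/9}\log^{-2}n$, which is still much larger than $n^{-1/2}$.

Theorem 2 shows that the heavy system cannot be replaced by one that is smaller by more than logarithmic factors. The exponent $1/3$ is therefore optimal for elimination decoders whose cost is at least quadratic in their width. We do not prove a time lower bound for arbitrary algorithms.

### D. Connection to previous works

The contraction in Step 3 is the degree-two rule of TEP [11]. That decoder was later extended to ML decoding by processing checks of higher degree [12]. The usefulness of large components of the degree-two graph is known from Raptor decoding, where they guide the choice of inactivations [13]. Shrinking a sparse system before calling an iterative solver goes back at least to structured Gaussian elimination [14]. What is new here is that the heavy components form a sublinear system that can be solved *on its own*, with almost all checks discarded. This yields (1).

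Our exposure by random labels is a variant of the method of Janson and Luczak [15]. Gao and Molloy [16] studied peeling at polynomially small distance above its threshold, in connection with the number of rounds and the clustering of solutions. The converse follows the width argument of Ben-Sasson and Wigderson [17] and Ben-Sasson and Impagliazzo [18], applied to the weighted contracted graph. Zhu [19] showed for regular ensembles that redundant checks, up to an explicit logarithmic weight, do not move the peeling threshold. We know of no earlier decoder of linear cost that is proved to succeed above the BP waterfall of these ensembles.

## III. The Residual Graph Just Above the Threshold

### A. Exposure by labels

Consider a configuration model with $E_0$ sockets on each side. Give every socket an independent uniform label in $[0,1]$. A *draw* selects an unmatched socket, by a rule that does not inspect the labels. It matches that socket to its *partner*, the unmatched socket of smallest label on the other side.

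Let $\alpha$ and $\beta$ be the labels of the latest partners on the check side and the variable side, respectively. Both are initially zero. Let $U$ be the number of unmatched sockets on either side.

**Lemma 1.** *The draws generate a uniform matching, and at any stopping time the rest of the matching is uniform. All check sockets with label at most $\alpha$ and all variable sockets with label at most $\beta$ are matched. If the draws are continued to the end, the successive values of $1-(1-\alpha)(1-\beta)$ are distributed as the order statistics of $E_0$ independent uniform variables.*

*Proof.* Condition on the past pairs and on the labels of past partners. By induction, the unmatched labels are independent and uniform on $(\alpha,1]$ and $(\beta,1]$ on the two sides. This gives the first two claims. Each draw multiplies $(1-\alpha)(1-\beta)$ by the maximum of $U$ uniform variables, independently of the past, with $U=E_0,E_0-1,\dots$ in turn. This is the recursion that generates uniform order statistics. ∎

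After nodes are split by degree, the counts used in the appendices are empirical distribution functions evaluated at $\alpha$, $\beta$ or $\alpha+\beta-\alpha\beta$. Two standard bounds hold simultaneously for all arguments.

- Such a count is within $\delta n$ of its mean, except with probability $Ce^{-c\delta^2n}$, by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [20].
- W.o.p. a count with mean $m$ is within $O(\sqrt m\log n+\log^2n)$ of $m$, by Bernstein's inequality and a union bound over a grid.

### B. Degrees of the residual graph

Let the residual graph have $\bar E$ edges and edge degree distributions $\bar\lambda$ and $\bar\rho(u)=\sum_{j\ge2}q_ju^{j-1}$. Define
$$\nu=\bar\lambda'(1),\qquad \gamma=1-\nu q_2,\qquad A=\nu q_3,\qquad B=\frac{\bar\lambda''(1)}{2\nu^2}.$$
Here $1-\gamma$ is the branching factor of the degree-two graph.

**Lemma 2.** *There is $\Delta_0>0$ such that, for $\Delta_n\le\Delta\le\Delta_0$, w.o.p.*
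$$\bar E/E=x^*y^*+O(\sqrt\Delta),\qquad \gamma\asymp\sqrt\Delta,\qquad B\ge c,\qquad A-B\ge c.$$
*Given its degrees, the residual graph is a configuration model.*

*Proof.* See Appendix A.

The inequality $A>B$ expresses the condition $\varphi''(x^*)>0$, and it drives the decoder. The next lemma says that peeling finishes once it has moved a fixed distance past the critical point.

**Lemma 3.** *Fix $\xi>0$, and let $0\le\Delta\le\log^{-4}n$. W.o.p. the following holds for every set $S$ of at most $n/\log n$ variables. If the bits in $S$ are supplied to the peeling decoder, it leaves either at most $\log^2n$ variables or at least $(x^*y^*-\xi)E$ edges.*

*If $\lambda_2=0$, then with probability $1-o(1)$ there is no nonempty stopping set of at most $\log^2n$ variables.*

*Proof.* See Appendix B.

### C. Weights of the components

Condition on degrees that satisfy Lemma 2. Let $M=(1-q_2)\bar E$ be the number of free sockets, and put $q=q_3/(1-q_2)$. There are $qM/3$ checks of degree three. Note that
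$$M\asymp n,\qquad c\le q\le1,\qquad n\gamma^3\ge cn^{1/4}\log^3n.$$
Define
$$\Psi(b)=\sum_iW_i\big(1-(1-b)^{W_i}\big).$$
This is the expected total weight of the components hit when each free socket is hit independently with probability $b$.

**Lemma 4.** *There are constants $\mu>1$ and $K,a_0,C>0$ such that w.o.p.*
$$\sum_iW_i\min(1,zW_i)\le\frac{CMz}{\gamma+\sqrt z}\qquad\text{for all }z\ge\sqrt{\gamma/n},\tag{2}$$
$$\Psi(qa^2)\ge\mu aM\qquad\text{for all }a\in[K\gamma,a_0].\tag{3}$$

*Proof.* See Appendix C.

Taking $z=1/L$ in (2) gives, for $1\le L\le\sqrt{n/\gamma}$,
$$\sum_{W_i\ge L}W_i\le\frac{CM}{\sqrt L},\qquad\sum_{W_i<L}W_i^2\le CM\sqrt L.\tag{4}$$
Also, $W\le1/z+W\min(1,zW)$. Taking $z=\sqrt{v\gamma/n}$ in (2) shows that
$$\text{any }v\text{ components have total weight at most }C\sqrt{vn/\gamma}.\tag{5}$$

We now condition further on the edges of the degree-two checks, assuming (2) and (3). The free sockets are then matched uniformly to the sockets of the remaining checks. We call this configuration model the *contracted graph*.

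## IV. Analysis of the Decoder

In this section $\Delta_n\le\Delta\le\log^{-4}n$. We show that a small set of very heavy components suffices to restart peeling, and then that the heavy system determines their values.

### A. Propagation among heavy components

Fix $\tau\in(0,1/10)$ with $(1-\tau)^6\mu\ge1+\tau$. For the analysis only, set aside a fixed collection of $\lceil\tau qM/3\rceil$ degree-three checks as *test checks*. Call the other degree-three checks *relay checks*.

Put $a=2K\gamma$ and $L_0=(\theta/a)^2$, where $\theta$ is a small constant. Thus $L_0\asymp1/\Delta$. Call the components of weight at least $L_0$ *seeds*. By (3) and (4), their total weight is at least
$$\Psi(qa^2)-qa^2\sum_{W_i<L_0}W_i^2\ge(\mu-C\theta)aM\ge2K\gamma M.\tag{6}$$

For $1\le L\le L_0$, build a set $R_L$ of components as follows. Start with the seeds. Whenever a relay check has two sockets in the set and its third socket in a component of weight at least $L$, add that component.

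**Lemma 5.** *There is $c_1>0$ such that, for each $L\in[1,L_0]$, w.o.p. the total weight of $R_L$ is at least $c_1M/\sqrt L$.*

*Proof.* We expose the contracted graph by draws, with the seeds initially *known*.

- If a relay check has exactly two matched sockets, draw from its third socket. Declare the component of the partner known if its weight is at least $L$. Call this draw a *firing*.
- Otherwise, draw from an unmatched socket of a known component.

Stop when neither rule applies. Every known component belongs to $R_L$. Let $F$ be the number of firings, $D$ the number of other draws, and $V$ the final known weight. At the end:

1. $F+D\ge V$, since all sockets of known components are matched.
2. At least $D$ check labels are at most $\alpha$, and at least $F$ variable labels are at most $\beta$.
3. Every relay check with two labels at most $\alpha$ has fired, since firings have priority.
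4. Every component of weight at least $L$ with a label at most $\beta$ is known. Indeed, that socket is matched, so it was either selected from a known component or was the partner in a firing.

Fix $u\in[2K\gamma,c_1/\sqrt L]$, where $c_1\le\min(\tau,a_0)$ is small. We claim that w.o.p.
$$V\ge uM\quad\Longrightarrow\quad V\ge(1+\tau)uM.\tag{7}$$
All uses of Chernoff's bound below concern thresholds that depend only on $u$.

Suppose $V\ge uM$. By item 1, either $F\ge\tau uM$ or $D\ge(1-\tau)uM$. In the second case, item 2 and Chernoff's bound give $\alpha\ge(1-\tau)^2u$. A relay check has at least two labels below $t$ with probability $3t^2-2t^3$. At $t=(1-\tau)^2u$, the expected number of such checks is at least $(1-\tau)^6qu^2M$. Item 3 and Chernoff's bound then give
$$F\ge(1-\tau)^7qu^2M.$$
This also holds in the first case, because $qu\le\tau$. Using item 2 again,
$$\beta\ge b:=(1-\tau)^8qu^2.$$

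Let $L'=(C'/u)^2$, where $C'$ is a large constant. Consider the total weight of the components with $L\le W_i\le L'$ that have a label at most $b$. By (3) and (4), its expectation is at least
$$\mu(1-\tau)^4uM-CMu^2\sqrt L-CM/\sqrt{L'}\ge\mu(1-\tau)^5uM,$$
provided $c_1$ is small and $C'$ is large. It is a sum of independent terms in $[0,L']$. Hence it is at least $\mu(1-\tau)^6uM\ge(1+\tau)uM$, except with probability
$$\exp(-cMu/L')\le\exp(-cn\gamma^3).$$
Item 4 proves (7).

By (6), $V\ge2K\gamma M$. Apply (7) at $u=2K\gamma(1+\tau)^k$, $k=0,1,\dots$, until $u$ exceeds $c_1/\sqrt L$. This takes $O(\log n)$ steps and proves the lemma. ∎

### B. The heavy system determines the seeds

Let $L=1/(\Delta\log^2n)$, as in Algorithm 1. Then $L\ge\log^2n$ and $L_0/L\asymp\log^2n$.

**Lemma 6.** *W.o.p. the heavy system has $O(nL^{-3/2})$ unknowns and equations, and it determines the value of every seed.*

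*Proof.* By (4), there are at most $CML^{-3/2}$ heavy components, and they hold a fraction $h\le C/\sqrt L$ of the free sockets. The probability that some $k$ checks lie entirely in heavy components is at most $\binom Mkh^{3k}\le(eMh^3/k)^k$. Taking $k$ to be a large multiple of $ML^{-3/2}$ proves the size bound.

The transmitted word solves the heavy system. It therefore remains to show that every solution of the homogeneous system vanishes on the seeds.

Expose the edges of the relay checks, which determine $R_L$. Call a free socket *spare* if it is not joined to a relay check. The number of spare sockets in component $i$ is hypergeometric with mean at least $\tau qW_i$. Since $L\ge\log^2n$, w.o.p. every heavy component has at least $cW_i$ spare sockets. Condition on relay edges for which this property and Lemma 5 hold. The sockets of the test checks are then matched uniformly to spare sockets.

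Fix a binary assignment $g$ to the seeds with $j\ge1$ ones. Extend it to $R_L$ in a fixed order of construction, giving each new component the sum of the two components that caused its addition. The relay checks used belong to the heavy system. Thus every homogeneous solution that agrees with $g$ on the seeds agrees with this extension on $R_L$.

Color each spare socket of $R_L$ by the value of its component. There are at least $cM/\sqrt L$ colored sockets, and at least $cjL_0$ have color one. Moreover, $jL_0\le CM/\sqrt L$ by (4). We can choose disjoint sets $X_1,X_2,X_3$ of colored sockets with
$$|X_1|\ge cjL_0,\qquad|X_2|,|X_3|\ge cM/\sqrt L,$$
such that every triple in $X_1\times X_2\times X_3$ has odd color sum. If at least half of the colored sockets have color zero, use colors $(1,0,0)$. Otherwise use $(1,1,1)$. A test check that lands on such a triple belongs to the heavy system and rules out $g$.

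Expose a quarter of the test checks, one at a time. They occupy a uniformly random set containing at most a quarter of the spare sockets. Except with probability $3e^{-cjL_0}$, they use at most half of each $X_i$. As long as this is so, the next test check lands in $X_1\times X_2\times X_3$ with conditional probability at least
$$\frac{|X_1||X_2||X_3|}{8M^3}\ge\frac{cjL_0}{ML}.$$
We expose at least $cM$ test checks. Hence $g$ survives with probability at most
$$3e^{-cjL_0}+e^{-cjL_0/L}\le4e^{-cj\log^2n}.$$
There are at most $n^j$ assignments with $j$ ones. Summing over $j\ge1$ gives $n^{-\omega(1)}$. ∎

### C. Decoder complexity and proof of Theorem 1

We use the following result [9], [10]. *For a consistent binary linear system with at most $N$ equations, unknowns and nonzero coefficients, a Las Vegas algorithm finds one solution in expected $N^2\log^{O(1)}N$ operations.* With $\log^2n$ restarts, the time bound holds w.o.p., up to that extra factor.

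The same solver identifies the determined unknowns. Let $\mathbf G$ be the matrix of the system. Choose $\mathbf z$ uniformly and solve $\mathbf G\mathbf z'=\mathbf G\mathbf z$. Since $\mathbf z'$ depends on $\mathbf z$ only through $\mathbf G\mathbf z$, the vector $\mathbf z+\mathbf z'$ is uniform in the kernel. A determined unknown is always zero in this vector, and any other unknown is one with probability $1/2$. Thus $\log^2n$ repetitions identify the determined unknowns w.o.p.

If $\Delta>\log^{-4}n$, applying this procedure to the whole system gives the ML output in $n^2\log^{O(1)}n$ operations. This is within (1) for suitable $\kappa$.

Otherwise, after Step 1 we have $\Delta_n\le\Delta\le\log^{-4}n$. Steps 2, 3 and 5 and the construction of the heavy system take $O(n)$ operations. By Lemma 6, the heavy system has size
$$N=O(n\Delta^{3/2}\log^3n),$$
so Step 4 costs $n^2\Delta^3\log^{O(1)}n$. At $\Delta=\Delta_n$ this cost is $o(n)$, so hiding bits does not affect (1).

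By Lemma 6, Step 4 recovers every seed. Let $S$ contain one variable from each seed. By (4), $|S|=O(n\Delta^{3/2})\le n/\log n$. Peeling from $S$ recovers every component of $R_1$, because degree-two checks spread a value through a component and relay checks implement the rule defining $R_1$. By Lemma 5 with $L=1$, this removes at least $c_1M$ edges from the residual graph.

By Lemma 2, fewer than $(x^*y^*-\xi)E$ edges remain, for a constant $\xi>0$. Lemma 3 applies to all sets $S$ simultaneously, so at most $\log^2n$ variables remain. If $\lambda_2=0$, none remain with probability $1-o(1)$. Any further values found in Step 4 can only help peeling.

All bits recovered so far are implied by the received word. Step 6 finds all other implied bits in polylogarithmic time, apart from the linear cost of restoring the hidden bits. The output is therefore the ML output. ∎

## V. Limits of Narrow Eliminations

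We now prove Theorem 2, decreasing $\Delta_0$ if necessary. Let $T$ be a set of checks of the contracted graph. A component is *pendant* for $T$ if exactly one socket of $T$ is joined to it.

**Lemma 7.** *There is $\vartheta>0$ such that the following holds with probability $1-o(1)$, where $t_1=\lfloor\vartheta n\gamma^3\rfloor$ and $w=\lfloor t_1/(20\log(1/\gamma))\rfloor$.*

*(a) Every $T$ with $t_1/2\le|T|\le t_1$ has more than $w$ pendant components.*

*(b) At most $\sqrt n\log n$ nonempty sets $T$ with $|T|\le t_1$ have at most one pendant component.*

*Proof.* Fix $1\le t\le t_1$ and put $z=\sqrt{t\gamma/n}$. A set of $t$ checks has $s\in[3t,rt]$ sockets, which are matched to a uniform $s$-subset of the free sockets. Since $rt/(zM)\le C\sqrt\vartheta\,\gamma\le1$, each subset has probability at most
$$(s/M)^s\le z^s\big(rt/(zM)\big)^{3t}.$$
The subset meets at most $rt$ components. By (5), their total weight is at most $Ct/z$. If it has $d_i$ sockets in component $i$, it follows that
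$$z^s\le e^{Ct}\prod_{i:d_i>0}z^{d_i}e^{-zW_i}.$$

We sum this product over all subsets with exactly $k$ pendant components. The pendant components contribute at most $(zM)^k/k!$. Any other component that is met contributes
$$e^{-zW_i}\sum_{d\ge2}\binom{W_i}{d}z^d\le\min(1,zW_i)^2.$$
By (2), these bounds sum to at most $CMz^2/\gamma\le Ct$. So the nonpendant components together contribute a factor of at most $e^{Ct}$.

There are at most $(eM/t)^t$ choices of $T$. The expected number of sets of size $t$ with $k$ pendant components is therefore at most
$$\Big(\frac{eM}{t}\Big)^t\Big(\frac{rt}{zM}\Big)^{3t}e^{Ct}\frac{(zM)^k}{k!}\le\Big(\frac{Ct}{n\gamma^3}\Big)^{t/2}\frac{(zM)^k}{k!}\le4^{-t}\frac{(zM)^k}{k!},\tag{8}$$
if $\vartheta$ is small enough.

For (a), note that $\gamma^2zM\le C\gamma t_1/\sqrt\vartheta\le t_1/10$ when $\Delta_0$ is small. Hence
$$\sum_{k\le w}\frac{(zM)^k}{k!}\le\gamma^{-2w}e^{\gamma^2zM}\le e^{t_1/5}.$$
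Summing (8) over $t\ge t_1/2$ gives at most $2^{1-t_1}e^{t_1/5}=o(1)$.

For (b), the sum of (8) over $t\le t_1$ and $k\le1$ is at most $\sum_t4^{-t}(1+C\sqrt{tn})=O(\sqrt n)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* Consider an elimination of width at most $w\asymp n\Delta^{3/2}/\log(1/\Delta)$. Following its derivation, each equation is the sum of a definite set of checks. Let $T$ consist of those checks in the set that have residual degree at least three.

A degree-two check has both residual sockets in one component. Therefore, in each component, the number of variables of the equation has the same parity as the number of sockets of $T$. In particular, $T$ has at most $w$ pendant components.

An initial equation has $|T|\le1$, and $|T|$ is subadditive under sums of equations. The first equation with $|T|\ge t_1/2$ would thus have $|T|<t_1$, contradicting Lemma 7(a). So every equation has $|T|<t_1/2$.

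Suppose an equation recovers a residual bit. Its set $T$ has an odd number of sockets in the component of that bit and an even number in every other component. Thus $T$ is nonempty, has at most one pendant component, and identifies the component of the bit.

By Lemma 7(b), at most $\sqrt n\log n$ components contain a recovered bit. By (5) and $\gamma\ge cn^{-1/4}\log n$, their total weight is $O(n^{7/8})$. The other $M-o(n)$ free sockets belong to unrecovered variables, and each variable has at most $\ell$ sockets. ∎

## VI. Conclusions

For ensembles with a simple critical point, the BP scaling law does not describe the limit of linear-time erasure decoding. After the TEP contraction, the obstruction just above the threshold can be removed by solving one sparse system of size $n\Delta^{3/2}\,\mathrm{polylog}\,n$. This size is optimal up to logarithmic factors for elimination decoders. With a quadratic solver, ML decoding has linear cost up to $n^{-1/3}/\mathrm{polylog}\,n$ above the threshold.

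Any improvement in sparse linear algebra extends this range. A solver of cost $N^s$, with $s>1$, gives linear cost up to $\Delta=n^{-2(s-1)/(3s)}/\mathrm{polylog}\,n$. Our results are asymptotic, and we have not evaluated the decoder at practical lengths. Ensembles with several or degenerate critical points, and channels other than the BEC, remain open.

## Appendix A. The Residual Degrees: Proof of Lemma 2

We run peeling by draws on the original graph, with the received variables initially known. As long as a known variable has an unmatched socket, draw from it. When there is none, the process is at a *pause*. At a pause, if some check has exactly one unmatched socket, draw from that socket and declare the variable of its partner known. Otherwise stop. The unmatched sockets at the end form the residual graph, which is a configuration model by Lemma 1.

At a pause, the unknown variables are exactly the erased variables whose labels all exceed $\beta$. They own all unmatched variable sockets. A check has at least two unmatched sockets exactly when at least two of its labels exceed $\alpha$, and these are then its unmatched sockets. This is because a check socket is selected only when it is the last one.

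Put $x=1-\alpha$ and $y=1-\beta$. By Lemma 1 and the DKW inequality, except with probability $Ce^{-c\delta^2n}$, all pauses satisfy
$$\frac UE=xy+O(\delta)=\epsilon y\lambda(y)+O(\delta),\qquad\frac UE\ge x\big(1-\rho(1-x)\big)-O(\delta).\tag{9}$$
At the last pause the inequality is an equality up to $O(\delta)$. Whenever $U/E$ is bounded below by a constant, division gives
$$y\ge1-\rho(1-x)-O(\delta),\qquad x\ge\epsilon f(x)-O(\delta),\tag{10}$$
again with equality at the last pause.

Take $\delta=n^{-1/2}\log n\le\Delta/\log n$. At the first pause $y=1$ and $x=\epsilon+O(\delta)$. This exceeds $x^*=\epsilon_{\rm BP}f(x^*)$ by a constant. Between pauses, $U$ decreases by at most $\ell$.

By induction, as long as $x\ge x^*$, (9) and (10) keep $U/E\ge x^*y^*-O(\delta)$. Since $x$ and $y$ are nonincreasing, $x$ decreases by $O(\delta)$ between pauses. If $x$ ever fell below $x^*$, there would be a pause with $x=x^*+O(\delta)$. At that pause,
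$$x-\epsilon f(x)=-\Delta f(x^*)+O(\delta),$$
contradicting (10).

The last pause therefore has $x\ge x^*$ and $\varphi(x)=\epsilon+O(\delta)$. By Definition 1, $x-x^*\asymp\sqrt\Delta$ and $\varphi'(x)\asymp\sqrt\Delta$ when $\Delta_0$ is small. This gives the estimate for $\bar E$.

Applying the DKW inequality to each degree class gives, coefficientwise up to $O(\delta)$,
$$\bar\lambda(u)=\frac{\lambda(yu)}{\lambda(y)},\qquad\bar\rho(u)=\frac{\rho(1-x+xu)-\rho(1-x)}{y},$$
with $y=1-\rho(1-x)+O(\delta)$. To the same accuracy,
$$1-\bar\lambda\big(1-\bar\rho(u)\big)=1-\frac{f(x-xu)}{f(x)}=1-\frac{(1-u)\varphi(x)}{\varphi(x-xu)}.$$
The left side equals $(1-\gamma)u+\big(A-(1-\gamma)^2B\big)u^2+O(u^3)$. Comparing coefficients,
$$\gamma=\frac{x\varphi'(x)}{\varphi(x)}+O(\delta),\qquad A-B=\frac{(x^*)^2\varphi''(x^*)}{2\epsilon_{\rm BP}}+O(\sqrt\Delta).$$

Finally, $\lambda''(1)>0$. Otherwise $f$ would be concave and $\varphi$ nondecreasing, contrary to Definition 1. Hence $B\ge c$. ∎

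## Appendix B. Completion of Peeling: Proof of Lemma 3

We first bound small stopping sets, by a standard first-moment calculation [3], [21]. Choose constants $p>\epsilon_{\rm BP}\lambda_2$ and $p'>\rho'(1)$ with $pp'<1$. For small $u,z>0$ and large $n$, the following two bounds hold.

- The expected number of erased variable sets with $k$ sockets is at most
$$u^{-k}\prod_v(1+\epsilon u^{\deg v})\le u^{-k}e^{Epu^2/2}.$$
- The number of $k$-sets of check sockets that meet no check exactly once is at most $z^{-k}e^{Ep'z^2/2}$.

For $k\le\eta E$, with $\eta$ small, take $u^2=k/(Ep)$ and $z^2=k/(Ep')$. Multiply the two bounds and divide by $\binom Ek\ge(E-k)^k/k!$. The expected number of erased stopping sets with $k$ sockets is at most
$$e\sqrt k\,\Big(\frac{\sqrt{pp'}}{1-\eta}\Big)^k.$$
Fix $\eta$ so that the ratio is below one. Then w.o.p. no erased stopping set has more than $\log^2n$ variables and at most $\eta E$ edges.

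If $\lambda_2=0$, at most $(n+1)^{k/3}$ variable sets have $k$ sockets. The expected number of stopping sets with $k$ sockets is then at most $(C\sqrt k\,n^{-1/6})^k$. The sum over $3\le k\le\ell\log^2n$ is $o(1)$, which proves the last assertion of the lemma.

Now fix $S$ and a small constant $\delta$. Run the process of Appendix A with $S$ also known at the start. This changes the variable-side count by at most $\ell|S|=o(n)$. So (9) still holds, except with probability $Ce^{-c\delta^2n}$.

If the process ends with $U\ge\eta E$, then equality in (10) gives $\varphi(x)=\epsilon_{\rm BP}+O(\delta)$, with $x\ge\eta/2$. Since the minimizer is unique, choosing $\delta$ small forces $(x,y)$ close enough to $(x^*,y^*)$ that $U\ge(x^*y^*-\xi)E$.

There are $e^{o(n)}$ choices of $S$, so w.o.p. this conclusion holds for all of them. If instead $U<\eta E$, the remaining variables form an erased stopping set, and there are at most $\log^2n$ of them. ∎

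## Appendix C. The Component Weights: Proof of Lemma 4

Fix $b\in[\sqrt{\gamma/n},b_0]$, where $b_0$ is a small constant. Mark each socket of each check of degree at least three independently with probability $b$. Let $Z$ be the total weight of the components joined to a marked socket. Given the components, the expectation of $Z$ is $\Psi(b)$.

We find these components by draws on the residual graph. A variable is *reached* once one of its sockets is matched. Draw from unmatched sockets of reached variables as long as any exist. At a pause, draw from a marked unmatched socket, or from the last unmatched socket of a degree-two check. Stop if neither is available. At the end, the reached variables are exactly those in the components counted by $Z$.

At a pause, the unreached variables are those whose labels all exceed $\beta$. The unmatched check sockets that cannot be selected are of two kinds:

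- sockets of degree-two checks with both labels above $\alpha$;
- unmarked sockets of larger checks with label above $\alpha$.

Put $\zeta=\sqrt{(\alpha+\beta+b)/n}\,\log n$. Apply Lemma 1, and Bernstein's inequality to the complementary counts. W.o.p. all pauses satisfy
$$\frac U{\bar E}=(1-\alpha)(1-\beta)+O(\zeta)=(1-\beta)\bar\lambda(1-\beta)+O(\zeta),$$
$$\frac U{\bar E}\ge q_2(1-\alpha)^2+(1-q_2)(1-b)(1-\alpha)-O(\zeta),$$
with equality up to $O(\zeta)$ at the last pause.

Consider pauses with $\alpha+\beta\le\alpha_0$, where $\alpha_0$ is a small constant. Division gives
$$\alpha=1-\bar\lambda(1-\beta)+O(\zeta),\qquad\beta\le q_2\alpha+(1-q_2)b+O(\zeta).\tag{11}$$
Since $b\ge\sqrt{\gamma/n}$ and $n\gamma^3\ge cn^{1/4}$,
$$\zeta\le\frac{\gamma(\alpha+\beta+b)}{\log n}+\frac{\log^3n}{\gamma n}=o\big(\gamma(\alpha+\beta)+b\big).$$
Thus $\beta=O(\alpha+b)$ and $\zeta=o(\gamma\alpha+b)$.

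Inverting the first relation in (11) gives $\nu\beta=\alpha+B\alpha^2+O(\alpha^3+\zeta)$. Substituting in the second,
$$\gamma\alpha+B\alpha^2\le\nu(1-q_2)b+O(\alpha^3)+o(\gamma\alpha+b),\tag{12}$$
with equality at the last pause if it lies in this range.

Since $B\ge c$, (12) implies $\alpha+\beta=O(\sqrt b)\le\alpha_0/2$, when $\alpha_0$ and then $b_0$ are chosen small. The first pause has $\alpha=\beta=0$. Between pauses $U$ falls by at most $\ell$, so $\alpha+\beta$ increases by $o(1)$. The process therefore never leaves the range $\alpha+\beta\le\alpha_0$, and (12) is an equality at the end.

At the end, $Z$ counts the sockets of checks of degree at least three that are marked or have label at most $\alpha$. Hence
$$Z/M=(1+o(1))\alpha+O(b).$$
By (12), $\alpha\le Cb/(\gamma+\sqrt b)$. Therefore w.o.p.
$$Z\le\frac{CMb}{\gamma+\sqrt b}.\tag{13}$$

Next let $b=qa^2$ with $K\gamma\le a\le a_0$. Then $\nu(1-q_2)b=Aa^2$ and $\alpha\le Ca$, so equality in (12) gives
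$$B\alpha^2\ge\big(A-C/K-Ca_0-o(1)\big)a^2.$$
Lemma 2 gives $A/B\ge1+c$. For large $K$ and small $a_0$, there is thus a constant $\mu'>1$ such that w.o.p.
$$Z\ge\mu'aM.\tag{14}$$

It remains to pass from $Z$ to $\Psi$. By Markov's inequality, w.o.p. the conditional probability that (13) or (14) fails, given the components, is at most $n^{-2}$. Since $0\le Z\le M$, the same bounds hold for $\Psi(b)$, up to an additive error of one.

Take a union bound over a geometric grid of values of $b$ with ratio $1+1/n$, and use the monotonicity of $\Psi$. This proves (3) for any fixed $\mu\in(1,\mu')$. It also proves (2) for $z\le b_0$, because $\min(1,zW)\le C\big(1-(1-z)^W\big)$. For $z>b_0$, (2) follows from $\sum_iW_i=M$. ∎
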